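\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\def\T{\mathbb{T}}
\def\R{\mathbb{R}}
\def\mes{\mathcal{P}}
\def\E{\mathcal{E}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\C{\mathcal{C}}
\def\dd{\mathbf{d}_1}
\def\dv{\mathrm{div}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Equilibrium selection in submodular Mean Field Games:\\ Smoothed Policy Iteration on long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which stationary equilibrium Smoothed Policy Iteration learns when a second order Mean Field Game has several and the horizon $T$ is long. The Hamiltonian is quadratic and the learning rates lie below a threshold independent of $T$. For submodular games on a box with reflecting boundary, we prove that exactly one stationary solution is selected, except for countably many values of a one-parameter perturbation of the cost. No potential and no Lasry--Lions monotonicity is needed. Given a tolerance, any regular gradient initial policy that is optimistic on one time interval and pessimistic on another, of lengths independent of $T$, leads to this solution within the tolerance at all dates outside two boundary layers. With a constant learning rate this takes $O(T)$ iterations, and the order is sharp. If the game also has a potential, the selected solution is a \emph{global} minimizer of the ergodic potential. When that minimizer is unique and nondegenerate, the learned equilibria minimize the nonconvex finite horizon potential up to a constant independent of $T$. For potential games that are not submodular we prove a weaker dichotomy, which also singles out the global minimizers.
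\end{abstract}

\section{Introduction}

Mean Field Games (MFGs) \cite{hcm,ll} describe Nash equilibria in a continuum of small agents. We consider the second order system
\begin{equation}\label{MFG}
\left\{\begin{aligned}
(i)\quad&-\partial_tu-\sigma\Delta u+\tfrac12|\nabla u|^2=f[m(t)](x)&&\text{in }Q,\\
(ii)\quad&\partial_tm-\sigma\Delta m-\dv(m\nabla u)=0&&\text{in }Q,\\
&m(0)=m_0,\qquad u(T)=g[m(T)]&&\text{in }\T^d,
\end{aligned}\right.
\end{equation}
where $\sigma>0$, $\T^d=\R^d/\mathbb Z^d$ and $Q=[0,T]\times\T^d$. An agent using the policy $q$ moves by $dX_t=-q(t,X_t)dt+\sqrt{2\sigma}\,dB_t$. She pays $\frac12|q|^2+f$ per unit time and $g$ at the end. For even data, \eqref{MFG} is the Neumann problem on a box.

When agents attract each other there can be many stationary solutions. Each is the turnpike of an equilibrium for suitable boundary data, so the equilibrium conditions do not say which one to expect. Learning is the usual explanation of how an equilibrium arises. In a potential game, however, learning is a descent method, and one would expect its outcome to be whichever local minimizer the initial guess favours. We show that on long horizons it can select much more sharply.

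\medskip\noindent\textbf{Literature.}
Fictitious Play for MFGs is due to Cardaliaguet and Hadikhanloo \cite{ch}, and policy iteration to Cacace, Camilli and Goffi \cite{ccg}. Tang and Song \cite{ts} combined the two ideas in their Smoothed Policy Iteration algorithms, which solve only linear equations. For potential games they show that cluster points are equilibria, and that the iterates converge under Lasry--Lions monotonicity. They also observe a turnpike numerically in a game with attraction, which prompted the present work. Rates in the convex case are given in \cite{lp}, learning near a stable solution is discussed in \cite{bc,ts}, and \cite{mey} proves convergence to the set of equilibria for potential games of controls. These works do not identify the limit from a distant initial guess when there are several equilibria. In submodular games, best response iteration from the least or greatest flow reaches the least or greatest equilibrium \cite{dffn}.

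Turnpike theorems are known under monotonicity or mild violations of it \cite{cllp,cp}, and locally near suitable stationary solutions \cite{gkm}. Selection has been studied through common noise \cite{cd,dv} and through games with finitely many players \cite{cdi,sel}.

\medskip\noindent\textbf{Contributions.}
We study the algorithm \textbf{SPI1} of \cite{ts} with small learning rates $\alpha_n$. All thresholds and constants below are independent of $T$.
\begin{itemize}
\item \emph{Selection} (Theorem \ref{main}). Take a submodular game on a box, in any dimension and with any coupling strength. Add $\theta\sum_i\cos 2\pi x_i$ to the running cost. For all but countably many $\theta$, one stationary solution is selected: up to a given tolerance, it becomes the turnpike of the iterates for every regular gradient initial guess containing one optimistic and one pessimistic stretch of sufficient length. It does not depend on $m_0$, on $g$ or on the rest of the guess. Such guesses require no knowledge of the equilibria, and coin tossing produces one with probability $1-O(e^{-cT})$.
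\item \emph{Global optimality} (Theorem \ref{global}). If this game has a potential, the selected solution minimizes the ergodic potential globally, and a unique minimizer is always selected. It need not be the least or the greatest stationary solution. If it is nondegenerate, the learned equilibria are within $O(1)$ of the global minimum of the potential on $[0,T]$.
\item \emph{General potentials} (Theorem \ref{dich}). Without submodularity, the minimal level of the ergodic potential survives every change of bounded duration in the initial guess. Every higher stationary level is abandoned for more than half of the horizon after one suitable change of bounded duration.
\item \emph{Cost} (Theorem \ref{main}, Proposition \ref{speed}). Selection occurs once $\sum_{k<n}\alpha_k$ is of order $T$, and in general not earlier.
\end{itemize}

The mechanism is that calendar time acts as a space variable for the learning dynamics. Different dates settle near different stationary solutions, and the fronts between them move as the iteration proceeds. Several ingredients have models elsewhere. Invasion from a bounded seed is classical for reaction--diffusion equations \cite{aw,fm}. It underlies Hofbauer's spatial dominance \cite{hof} and threshold saturation in coding theory \cite{kru}. Our slowly varying auxiliary game is inspired by global games \cite{fmp}. Hofbauer and Sorger \cite{hs} used a Hamiltonian to single out potential maximizers under perfect foresight. The link between policy iteration and Newton's method goes back at least to \cite{pb}.

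The Hamiltonian in \eqref{MFG} is that of the experiments in \cite{ts}, with the term $V(x)$ included in $f$. We do not treat other Hamiltonians or the algorithm \textbf{SPI2}. The learning rate $2/(n+2)$ of \cite{ts} is covered by the selection theorems only in the shifted form $2/(n+n_0)$ with $n_0$ large.

Section \ref{prelim} contains the assumptions and the properties of optimal responses. The main results are proved in Section \ref{results} and illustrated in Section \ref{examples}. The appendix collects linear estimates.

\section{Preliminaries and Assumptions}\label{prelim}

\subsection{Functional spaces and data}
We write $\|\cdot\|_p$ for Lebesgue norms and $\|h\|_{\C^2}=\|h\|_\infty+\|\nabla h\|_\infty+\|D^2h\|_\infty$. The set $\mes$ of probability measures on $\T^d$ carries the Wasserstein distance $\dd$. Recall that $\dd(m,m')\le C\|m-m'\|_1$. A \emph{flow} of a bounded policy $q$ is a family of probability densities solving $\partial_tm-\sigma\Delta m-\dv(mq)=0$ weakly. Backward equations are understood in the strong sense, with $\C^1$ dependence on $x$ up to the terminal time. Constants $C,c,\nu>0$ never depend on $T$ or on the iteration index.

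A function or measure is \emph{even} if it is invariant under each reflection $x_i\mapsto-x_i$. In the \emph{reflecting setting}, $m_0$ is even and $f,g$ map even measures to even functions. We then consider only even functions and measures, and policies that commute with the reflections. In particular, minima are taken over such objects. This is the game on $D=[0,\frac12]^d$ with Neumann conditions. In the \emph{periodic setting} no symmetry is imposed.

An even function is \emph{increasing} if it is nondecreasing in each coordinate on $D$. An even $h\in\C^2$ is \emph{submodular} if $\partial_{ij}h\le0$ on $D$ for $i\ne j$. We order even measures and even costs by
\[
m\preceq m'\iff\int\zeta\,dm\le\int\zeta\,dm'\ \text{ for all increasing }\zeta\in\C^1,
\qquad
h\preceq h'\iff h-h'\text{ is increasing}.
\]
Thus a higher cost in this order pulls agents more strongly towards the corner $\top=(\frac12,\dots,\frac12)$. With $\bot=0$, every even measure lies between $\delta_\bot$ and $\delta_\top$.

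The data do not depend on $T$. We always assume $(A1)$, and the other conditions only where stated.
\begin{itemize}
\item[$(A1)$] $m_0\in\C^3(\T^d)$ is a positive probability density, and $f,g:(\mes,\dd)\to\C^3(\T^d)$ are Lipschitz.
\item[$(A2)$] (Submodularity.) We are in the reflecting setting, each $f[m]$ is submodular, and $m\preceq m'$ implies $f[m]\preceq f[m']$.
\item[$(A3)$] (Potential.) There is $F:\mes\to\R$ with $F[m']-F[m]=\int_0^1\int f[(1-s)m+sm']\,d(m'-m)\,ds$, and $g$ derives from some $G$ in the same way.
\end{itemize}
Let $B_0$ be a bound for all $\|f[m]\|_{\C^2}$ and $\|g[m]\|_{\C^2}$. Put
\[
\psi(x)=\sum_{i=1}^d\cos2\pi x_i .
\]
If $h$ is even, $\partial_ih$ vanishes for $x_i\in\{0,\frac12\}$, so $|\partial_ih|\le\|h\|_{\C^2}\sin2\pi x_i$ on $D$. Hence
\begin{equation}\label{unit}
-\|h\|_{\C^2}\,\psi\preceq h\preceq\|h\|_{\C^2}\,\psi .
\end{equation}
Mollifying and symmetrizing Lipschitz test functions gives, for even measures,
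\begin{equation}\label{dual}
\dd(m,m')^2\le C\sup\Big\{\int\zeta\,d(m-m'):\ \zeta\text{ even},\ \|\zeta\|_{\C^2}\le1\Big\}.
\end{equation}
For such $\zeta$ the functions $\pm\zeta-\psi$ are increasing. Therefore
\begin{equation}\label{ordered}
m\preceq m'\quad\Longrightarrow\quad\dd(m,m')^2\le C\int\psi\,d(m-m').
\end{equation}
In particular, monotone sequences of measures converge.

\subsection{Optimal responses}
Let $\N\phi=-\partial_t\phi-\sigma\Delta\phi+\frac12|\nabla\phi|^2$. A \emph{response} to a bounded cost $r(t,x)$ on a time interval is a pair $(\phi,m)$ where $\N\phi=r$ and $m$ is a flow of $\nabla\phi$. No initial or terminal condition is imposed.

\begin{lemma}\label{local}
For each $B$ there are $R_0(B)$, $C$ and $\nu$, independent of the interval $[a,b]$, with the following properties.

(i) If $\N\phi=r$ on $[a,b]$ and $\|r\|_\infty\le B$, then $\|\nabla\phi(t)\|_\infty\le R_0(B)$ for $t\le b-2$. This holds for all $t$ if $\|\nabla\phi(b)\|_\infty\le B$.

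(ii) If $(\phi,m)$ and $(\phi',m')$ are responses on $[a,b]$ to costs $r,r'$ bounded by $B$, then for $a\le t\le b-2$,
\[
\|\nabla\phi(t)-\nabla\phi'(t)\|_\infty+\|m(t)-m'(t)\|_1\le C\big(\|r-r'\|_\infty+e^{-\nu\min(t-a,\,b-t)}\big).
\]
\end{lemma}
\begin{proof}
(i) The function $w=e^{-\phi/2\sigma}$ solves
\begin{equation}\label{CH}
\partial_tw+\sigma\Delta w=\frac{r}{2\sigma}\,w .
\end{equation}
By comparison, $w(t)$ lies within constant factors of $e^{(s-t)\sigma\Delta}w(s)$ for $0\le s-t\le1$. The heat kernel at time $1$ is bounded above and below. So $\max w(s)\le C\min w(s)$ for $s\le b-1$, and for all $s$ under the terminal bound. Duhamel's formula on $[t,\min(t+1,b)]$ now gives $\|\nabla w(t)\|_\infty\le C\min w(t)$.

(ii) On $[a,b-2]$ the difference $\phi-\phi'$ solves a linear equation with bounded drift $\frac12(\nabla\phi+\nabla\phi')$ and source $r-r'$. Apply \eqref{Agrad}, and then \eqref{Aflow}.
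\end{proof}

For a time independent cost $h\in\C^2$, let $\varphi_h>0$ be the normalized ground state of $-2\sigma^2\Delta+h$ and $\lambda_h$ its eigenvalue. Put
\[
u_h=-2\sigma\log\varphi_h,\qquad q_h=\nabla u_h,\qquad m_h=\varphi_h^2 .
\]
Then $(u_h-\lambda_ht,m_h)$ is a response to $h$ on $\R$. A measure $m^*$ is a \emph{stationary solution} if $m^*=m_h$ for $h=f[m^*]$. Its policy is then $q^*=q_h$, and $\|q^*\|_\infty\le R_0(B_0)$.

A \emph{belief} is a bounded continuous map $h$ from $\R$ to the even functions in $\C^2(\T^d)$.

\begin{lemma}\label{Mlemma}
Every belief $h$ has a response $(\phi,m)$ on $\R$, and $(\nabla\phi,m)$ is unique. Write $\M[h]=m$.

(i) $\M$ commutes with time translations and with the time reversal $t\mapsto-t$. The curve $\M[h]$ is Lipschitz for $\dd$, with a constant depending only on $\|h\|_\infty$.

(ii) Suppose that $h(t)\preceq h'(t)$ for all $t$, and that one of the two beliefs is submodular at all times. Then $\M[h](t)\preceq\M[h'](t)$ for all $t$.
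\end{lemma}
\begin{proof}
Take the responses on $[-N,N]$ with $\phi(N)=0$ and $m(-N)=1$. By Lemma \ref{local} they converge as $N\to\infty$, after subtracting a constant from $\phi$, to a response on $\R$. The same lemma gives uniqueness, and hence invariance under translations.

(i) Let $w$ be as in \eqref{CH}. Then $m=w\hat w$, where $\hat w>0$ solves $-\partial_t\hat w+\sigma\Delta\hat w=h\hat w/2\sigma$. Indeed, any such product satisfies
\[
\partial_tm=\sigma\,\dv(w\nabla\hat w-\hat w\nabla w)=\sigma\Delta m+\dv(m\nabla\phi),
\]
and a flow is determined by its initial value. Time reversal exchanges the roles of $w$ and $\hat w$, which proves the symmetry. By Lemma \ref{local}(i), $\nabla\log w$ and $\nabla\log\hat w$ are bounded. So $m$ solves a continuity equation with bounded velocity and is Lipschitz for $\dd$.

(ii) It suffices to compare the responses $(\phi,m)$ and $(\phi',m')$ on $[-N,N]$. The map $x\mapsto\top-x$ reverses both orders and preserves submodularity, so we may assume that $h$ is submodular.

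We first show that $\phi(t)$ is submodular. By the Feynman--Kac formula,
\[
w(t,x)=\mathbb E\exp\Big(-\frac1{2\sigma}\int_t^Nh\big(s,x+\sqrt{2\sigma}B_{s-t}\big)ds\Big).
\]
In particular $D^2\phi$ is bounded. Replace the integral by Riemann sums. Then $w(t)$ is a pointwise limit of functions obtained by alternately multiplying by log-supermodular functions and applying the Neumann heat semigroup of $D$. The kernel of this semigroup is a product of one-dimensional kernels, each totally positive \cite{km}, so it is log-supermodular on $D\times D$. Products and marginals of log-supermodular functions are log-supermodular \cite{kr}. Thus $w(t)$ is log-supermodular, as claimed.

Next let $z$ be an even solution of
\begin{equation}\label{zeq}
-\partial_tz-\sigma\Delta z+\nabla\phi\cdot\nabla z=Vz
\end{equation}
with increasing terminal value, where $V$ is even and $z\,\partial_iV\ge0$ on $D$ for all $i$. We claim that $z(t)$ is increasing. On $D$ the derivatives $z_i=\partial_iz$ satisfy
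\[
-\partial_tz_i-\sigma\Delta z_i+\nabla\phi\cdot\nabla z_i+(\partial_{ii}\phi-V)z_i\ge\sum_{j\ne i}|\partial_{ij}\phi|\,z_j .
\]
They vanish on the faces $x_i\in\{0,\frac12\}$ and satisfy Neumann conditions on the other faces. Testing with the negative parts gives $-\frac d{dt}\sum_i\|z_i^-\|_{L^2(D)}^2\le C\sum_i\|z_i^-\|_{L^2(D)}^2$. The claim follows from Gronwall's lemma.

The function $z=e^{(\phi-\phi')/2\sigma}$ solves \eqref{zeq} with $V=(h-h')/2\sigma$ and $z(N)=1$. Hence $\phi-\phi'$ is increasing. Finally, let $z$ solve \eqref{zeq} with $V=0$ and with $z(t)=\zeta$ increasing. By \eqref{Adual},
\[
\int\zeta\,(m'-m)(t)\,dx=\int_{-N}^t\!\int m'\,\nabla(\phi-\phi')\cdot\nabla z\,dx\,ds\ge0 .\qedhere
\]
\end{proof}

\subsection{Potential MFG and stationary solutions}
Assume $(A3)$. For a bounded policy $q$ with flow $m$ starting from $m_0$, the potential is
\[
J(q)=\int_0^T\Big(\frac12\int m|q|^2dx+F[m(t)]\Big)dt+G[m(T)].
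\]
The \emph{ergodic potential} is
\[
\E(m)=2\sigma^2\int|\nabla\sqrt m|^2dx+F[m].
\]
It is lower semicontinuous on the compact set $\mes$, so it has a minimum $\E_{\min}$. Its first term is convex. A minimizer $m^*$ therefore also minimizes $2\sigma^2\int|\nabla\sqrt m|^2+\int f[m^*]\,dm$, and is a stationary solution. In one statement we use the following nondegeneracy condition.
\begin{itemize}
\item[$(A4)$] There are $m^*$ and $c_0>0$ with $\E(m)\ge\E_{\min}+c_0\|m-m^*\|_1^2$ for all $m$. Moreover $f$ is Fr\'echet differentiable at $m^*$ from $L^1$ to $L^\infty$.
\end{itemize}

The next identities are familiar from stochastic mechanics; see for instance \cite{cgp}.

\begin{lemma}\label{action}
Let $m$ be the flow from $m_0$ of a bounded policy $q$, and put $k(t)=\int m|q+\sigma\nabla\log m|^2dx$. For $[a,b]\subset[0,T]$,
\begin{equation}\label{act}
\int_a^b\Big(\frac12\int m|q|^2+F[m]\Big)dt=\int_a^b\Big(\E(m)+\frac k2\Big)dt+\sigma\Big[\int m\log m\Big]_a^b .
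\end{equation}
In particular $J(q)\ge\int_0^T(\E(m)+k/2)\,dt-C$, with $C$ independent of $q$. If $(u,m)$ solves \eqref{MFG} and $q=\nabla u$, then $\E(m(t))-k(t)/2$ is constant.
\end{lemma}
\begin{proof}
With $v=q+\sigma\nabla\log m$ we have $\frac d{dt}\int m\log m=-\int v\cdot\nabla m$. Expanding $|v-\sigma\nabla\log m|^2$ gives \eqref{act}. The lower bound follows since $\int m\log m\ge0$. For a solution,
\[
\E(m)-\frac k2=F[m]-\frac12\int m|\nabla u|^2-\sigma\int\nabla u\cdot\nabla m .
\]
By \eqref{MFG}, its derivative is $-\int\partial_tu\,\partial_tm+\int\partial_tm\,\partial_tu=0$.
\end{proof}

\section{Main results}\label{results}

\subsection{Algorithm SPI1}
Fix $R>0$ and learning rates $\alpha_n\in(0,1]$ with $S_n:=\sum_{k<n}\alpha_k\to\infty$. Start from a continuous policy $q_0$ with $|q_0|\le R$, and repeat for $n\ge0$:
\begin{itemize}
\item[\textbf{(i)}] \textbf{Distribution.} Let $m^{(n)}$ be the flow of $q_n$ starting from $m_0$.
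\item[\textbf{(ii)}] \textbf{Evaluation.} Solve
\[
-\partial_tu_n-\sigma\Delta u_n+q_n\cdot\nabla u_n=\tfrac12|q_n|^2+f[m^{(n)}(t)],\qquad u_n(T)=g[m^{(n)}(T)].
\]
\item[\textbf{(iii)}] \textbf{Greedy policy.} Let $\tilde q_n$ be the pointwise projection of $\nabla u_n$ onto the ball of radius $R$.
\item[\textbf{(iv)}] \textbf{Smoothing.} Set $q_{n+1}=(1-\alpha_n)q_n+\alpha_n\tilde q_n$.
\end{itemize}

In this subsection and the next we assume $(A2)$. A gradient policy $\nabla\phi_0$ is optimal for the running cost $\N\phi_0$, and we classify initial guesses by this cost.

\begin{definition}
A guess is \emph{$B$-regular} if $q_0=\nabla\phi_0$, where $\phi_0$ is even, $\|\nabla\phi_0(T)\|_\infty\le B$, and $h_0:=\N\phi_0$ is continuous from $[0,T]$ to $\C^2(\T^d)$ with norm at most $B$. It is \emph{optimistic} on a time interval if $h_0(t)\succeq f[\delta_\top]$ there, and \emph{pessimistic} if $h_0(t)\preceq f[\delta_\bot]$ there.
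\end{definition}

\begin{remark}\label{guess}
Let $A\ge B_0$ and let $a:[0,T]\to[0,1]$ be $\C^1$ with $|a'|\le2$. The guess
\[
q_0(t)=a(t)\,q_{A\psi}+(1-a(t))\,q_{-A\psi}
\]
is $B$-regular with $B=B(A,\sigma,d)$. By \eqref{unit} it is optimistic on intervals where $a=1$ and pessimistic on intervals where $a=0$. It uses only a bound on the data. Interpolations of this kind that also involve the policy of a stationary solution are again $B$-regular with $B$ independent of $T$, because $u_h\in\C^4$ for $h\in\C^3$.
\end{remark}

The next lemma shows that smoothing the policy amounts to averaging the cost, up to an error that is small at every date.

\begin{lemma}\label{newton}
Let $B\ge B_0$. There is $R_*\ge R_0(B_0)$, depending on $B$, with the following property. Let $q_0$ be $B$-regular, $R\ge R_*$ and $\alpha_n\le\alpha_*\le1/(2R_*^2)$. Define
\begin{equation}\label{hn}
h_{n+1}(t)=(1-\alpha_n)h_n(t)+\alpha_nf[m^{(n)}(t)].
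\end{equation}
Then $|q_n|\le R_*$ and $|\nabla u_n|\le R_*$ for all $n$. Moreover $q_n=\nabla\phi_n$, where $\phi_n$ is even and
\[
0\le\N\phi_n-h_n\le2R_*^2\alpha_* .
\]
\end{lemma}
\begin{proof}
Let $R_1=R_0(B+1)$. By \eqref{Agrad} there is $R_*\ge\max(R_1,R_0(B_0))$ such that $|q_n|\le R_1$ implies $|\nabla u_n|\le R_*$. We argue by induction, adding the hypothesis $\|\nabla\phi_n(T)\|_\infty\le B$.

Since $\|h_n(t)\|_{\C^2}\le B$, we have $|\N\phi_n|\le B+1$. So $|q_n|\le R_1$ by Lemma \ref{local}(i), and $\tilde q_n=\nabla u_n$. Put $z=u_n-\phi_n$ and $\phi_{n+1}=\phi_n+\alpha_nz$. The terminal bound is preserved. Step (ii) reads
\[
-\partial_tz-\sigma\Delta z+\nabla\phi_n\cdot\nabla z=f[m^{(n)}]-\N\phi_n .
\]
Consequently
\[
\N\phi_{n+1}-h_{n+1}=(1-\alpha_n)(\N\phi_n-h_n)+\tfrac12\alpha_n^2|\nabla z|^2,
\]
and $|\nabla z|\le2R_*$ closes the induction.
\end{proof}

\subsection{Selection of a stationary solution}

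\begin{definition}\label{selected}
A stationary solution $m^*$, with policy $q^*$, is \emph{selected} if the following holds. For all $m_0,g$ satisfying $(A1)$ in the reflecting setting, and all $B,\varepsilon>0$, there are $\ell,C_*,R_*,\alpha_*>0$ independent of $T$ such that, whenever
\begin{itemize}
\item $q_0$ is $B$-regular, optimistic on some interval of length $\ell$, and pessimistic on some interval of length $\ell$,
\item $R\ge R_*$ and $\alpha_n\le\alpha_*$ for all $n$,
\end{itemize}
the iterates satisfy
\begin{equation}\label{turnpike}
\|m^{(n)}(t)-m^*\|_\infty+\|q_n(t)-q^*\|_\infty\le\varepsilon
\qquad\text{for all }t\in[\ell,T-\ell]\text{ and all $n$ with }S_n\ge C_*T .
\end{equation}
\end{definition}

By Remark \ref{guess}, at most one solution is selected. To find it we embed $f$ in the family
\[
f_\theta[m]=f[m]+\theta\psi,\qquad\theta\in\R,
\]
all of whose members satisfy $(A1)$ and $(A2)$. We then let $\theta$ increase slowly with time. For integers $j\ge1$ put $\vartheta_j(t)=\max\{-j,\min\{j,t/j\}\}$.

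\begin{lemma}\label{ramp}
For each $j$ there is a $\dd$-Lipschitz curve $\mu_j:\R\to\mes$, nondecreasing for $\preceq$, such that $\mu_j=\M\big[f[\mu_j]+\vartheta_j\psi\big]$.
\end{lemma}
\begin{proof}
Let $\mu^0(t)=\delta_\bot$ and $\mu^{k+1}=\M[f[\mu^k]+\vartheta_j\psi]$. All these beliefs are submodular. By $(A2)$ and Lemma \ref{Mlemma}(ii), $\mu^k(t)$ is nondecreasing in $k$. Comparing each belief with its time translates shows, by induction, that $\mu^k(t)$ is also nondecreasing in $t$. The curves are uniformly Lipschitz, so by \eqref{ordered} they converge locally uniformly. Lemma \ref{local}(ii) allows us to pass to the limit in the recursion.
\end{proof}

Fix a subsequence of indices $j$ along which $\mu_j(js)$ converges to some $\mu_\infty(s)$ for every rational $s$. The map $\mu_\infty$ is nondecreasing, so we may define
\[
m_\theta^-=\lim_{s\uparrow\theta}\mu_\infty(s),\qquad m_\theta^+=\lim_{s\downarrow\theta}\mu_\infty(s).
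\]
Call $\theta$ a \emph{continuity value} if $m_\theta^-=m_\theta^+$. By \eqref{ordered}, every other $\theta$ is a jump of the monotone function $s\mapsto\int\psi\,d\mu_\infty(s)$. There are at most countably many of those.

Cutting $\mu_j$ where it is almost constant and reflecting it in time produces a localized strict subsolution.

\begin{lemma}\label{barrier}
Let $\theta\in\R$ and $B,\eta>0$. There are $\kappa,\Lambda>0$ and a submodular belief $b$, Lipschitz from $\R$ to $\C^2(\T^d)$, such that
\begin{itemize}
\item[(a)] $b(t)\preceq f_\theta[\delta_\top]$ for all $t$, and $b(t)\preceq-(B+\kappa)\psi$ for $|t|\ge\Lambda$;
\item[(b)] $f_\theta[\M[b](t)]\succeq b(t)+2\kappa\psi$ for $|t|\le\Lambda$;
\item[(c)] $\dd(\M[b](0),m_\theta^-)\le\eta$.
\end{itemize}
The same statement holds with all order relations reversed and with $\delta_\top,\psi,m_\theta^-$ replaced by $\delta_\bot,-\psi,m_\theta^+$ in (a)--(c).
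\end{lemma}
\begin{proof}
Choose rationals $\theta-1<s_1<s_2<\theta$ close to $\theta$. By \eqref{ordered} we can do this so that, for large $j$,
\begin{equation}\label{near}
\dd(\mu_j(t),m_\theta^-)\le\eta/2\qquad\text{for all }t\in[js_1,js_2].
\end{equation}
Put $\kappa=(\theta-s_2)/3$ and $\Theta=B_0+B+|\theta|+2$. Let $M\ge2$ be chosen below, and let $j>\max(\Theta,M)$ be large.

The function $\int\psi\,d\mu_j(t)$ is monotone and bounded by $d$. Divide $[js_1,js_2]$ into intervals of length $2M$. On one of them, $[t_j-M,t_j+M]$, the oscillation of this function tends to $0$ as $j\to\infty$. By \eqref{ordered}, so does the oscillation of $\mu_j$. Define
\[
r(t)=f[\mu_j(t_j+t)]+\vartheta_j(t_j+t)\psi,\qquad b(t)=r(-|t|),\qquad\Lambda=t_j+j\Theta>0 .
\]
Then $b$ is submodular and Lipschitz, and $\M[r](t)=\mu_j(t_j+t)$.

We have $\vartheta_j(t_j-|t|)\le\theta-3\kappa$ for all $t$, which gives the first part of (a). For $|t|\ge\Lambda$ we have $\vartheta_j(t_j-|t|)\le-\Theta$. Then \eqref{unit} gives $b(t)\preceq(B_0-\Theta)\psi$, and the second part follows.

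The beliefs $b$ and $r$ agree on $(-\infty,0]$. On $[0,M]$ they differ by $o(1)$ as $j\to\infty$. On $[-\Lambda-M,M]$ both are bounded independently of $j$ and $M$. For $t\in[-\Lambda,0]$, Lemma \ref{local}(ii) on $[t-M,t+M]$ therefore gives
\begin{equation}\label{glue}
\|\M[b](t)-\mu_j(t_j-|t|)\|_1\le C\big(o(1)+e^{-\nu M}\big),
\end{equation}
with $C,\nu$ independent of $j$ and $M$. Since $b$ is even in time, so is $\M[b]$, and \eqref{glue} holds for all $|t|\le\Lambda$.

Choose first $M$ and then $j$ so large that the two measures in \eqref{glue} are $\eta/2$-close for $\dd$, and their images under $f$ are $\kappa$-close in $\C^2$. Then (c) follows from \eqref{near}. By \eqref{unit},
\[
f_\theta[\M[b](t)]\succeq f[\mu_j(t_j-|t|)]+(\theta-\kappa)\psi\succeq b(t)+2\kappa\psi ,
\]
which is (b). For the reversed statement, use the same argument with $\theta<s_1<s_2<\theta+1$, $\kappa=(s_1-\theta)/3$, $b(t)=r(|t|)$ and $\Lambda=j\Theta-t_j$.
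\end{proof}

\begin{theorem}\label{main}
Assume $(A1)$ and $(A2)$. For all but countably many $\theta\in\R$, the game with coupling $f_\theta$ has a selected stationary solution. More precisely, $m^*=m_\theta^-=m_\theta^+$ is selected at every continuity value $\theta$.
\end{theorem}
\begin{proof}
We run the algorithm, and apply Lemma \ref{newton}, with the coupling $f_\theta$. Enlarge $B$ so that it bounds $f_\theta$ and $g$ in $\C^2$, and so that the guesses of Remark \ref{guess} for this coupling are $B$-regular. Fix $\eta\in(0,1)$. In this proof, constants denoted by $C$ do not depend on $\eta$.

Take $b,\kappa,\Lambda$ from Lemma \ref{barrier}, and let $\Gamma>0$ be a Lipschitz constant of $b$. Extend each $h_n$ to $\R$ by its values at $0$ and $T$. By \eqref{unit}, both $h_n(t)$ and $f_\theta[m]$ are always $\succeq-B\psi$.

\emph{Step 1: the iterates are approximate responses.} The pair $(\phi_n,m^{(n)})$ is a response on $[0,T]$ to a cost within $C\alpha_*$ of $h_n$. By Lemma \ref{local}(ii) we can choose $\alpha_*\le\eta$ and $L\ge2$ such that, for all $n$ and all $t\in[L,T-L]$,
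\begin{equation}\label{approx}
\dd\big(m^{(n)}(t),\M[h_n](t)\big)\le\eta,\qquad
\big\|f[m^{(n)}(t)]-f[\M[h_n](t)]\big\|_{\C^2}\le\kappa .
\end{equation}

\emph{Step 2: the barrier slides.} Let $\ell\ge2(L+\Lambda)$ and $I=[L+\Lambda,T-L-\Lambda]$. Define
\[
\Sigma_n=\{\tau\in I:\ h_n(t)\succeq b(t-\tau)\text{ for all }t\in\R\}.
\]
The midpoint of the optimistic interval belongs to $\Sigma_0$, by (a).

Let $\tau\in\Sigma_n$. Since $b$ is submodular, Lemma \ref{Mlemma} gives
\begin{equation}\label{above}
\M[h_n](t)\succeq\M[b](t-\tau)\qquad\text{for all }t .
\end{equation}
If $|t-\tau|\le\Lambda$, then \eqref{approx}, \eqref{unit}, \eqref{above}, $(A2)$ and (b) yield
\[
f_\theta[m^{(n)}(t)]\succeq f_\theta[\M[b](t-\tau)]-\kappa\psi\succeq b(t-\tau)+\kappa\psi .
\]
At the other dates in $[0,T]$, (a) gives $f_\theta[m^{(n)}(t)]\succeq-B\psi\succeq b(t-\tau)+\kappa\psi$. Hence, by \eqref{hn} and \eqref{unit},
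\[
h_{n+1}(t)\succeq b(t-\tau)+\alpha_n\kappa\psi\succeq b(t-\tau')
\qquad\text{for }t\in[0,T]\text{ and }|\tau'-\tau|\le\alpha_n\kappa/\Gamma .
\]
For $t\notin[0,T]$ and $\tau'\in I$, the inequality $h_{n+1}(t)\succeq b(t-\tau')$ holds by (a). Thus $\Sigma_{n+1}$ contains every point of $I$ within distance $\alpha_n\kappa/\Gamma$ of $\Sigma_n$. It follows that $\Sigma_n=I$ once $S_n\ge\Gamma T/\kappa$.

\emph{Step 3: the distribution is squeezed.} For such $n$ and for $t\in I$, take $\tau=t$ in \eqref{above}. With \eqref{approx} and (c), we obtain for every increasing $\zeta\in\C^1$
\[
\int\zeta\,d\big(m^{(n)}(t)-m_\theta^-\big)\ge-2\eta\|\nabla\zeta\|_\infty .
\]
Repeat Steps 1 and 2 with the reversed barrier, starting from the pessimistic interval. This gives
\[
\int\zeta\,d\big(m^{(n)}(t)-m_\theta^+\big)\le2\eta\|\nabla\zeta\|_\infty .
\]
Keep the more restrictive constants from the two arguments. Then both bounds hold on an interval $I'=[L',T-L']$ whenever $S_n\ge C'T$, with $L',C'$ independent of $T$. Recall that $m_\theta^\pm=m^*$. An even $\zeta$ with $\|\zeta\|_{\C^2}\le1$ is the difference of the increasing functions $\zeta-\psi$ and $-\psi$. So \eqref{dual} gives
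\begin{equation}\label{squeeze}
\dd(m^{(n)}(t),m^*)\le C\sqrt\eta\qquad\text{for }t\in I',\ S_n\ge C'T .
\end{equation}

\emph{Step 4: the policy.} Let $h^*=f_\theta[m^*]$, and let $n_1$ be the first index with $S_{n_1}\ge C'T$. By \eqref{hn} and \eqref{squeeze},
\[
\|h_n(t)-h^*\|_\infty\le2Be^{-(S_n-S_{n_1})}+C\sqrt\eta\qquad\text{for }t\in I',\ n\ge n_1 .
\]
Use Lemma \ref{local}(ii) on $I'$ to compare $(\phi_n,m^{(n)})$ with the stationary response to $h^*$. For $\ell$ and $C_*$ large enough, independently of $T$,
\[
\|q_n(t)-q_{h^*}\|_\infty+\|m^{(n)}(t)-m_{h^*}\|_1\le C\sqrt\eta
\qquad\text{for }t\in[\ell,T-\ell],\ S_n\ge C_*T .
\]
By Remark \ref{guess}, runs satisfying our hypotheses exist for every $\eta$ and all large $T$. Together with \eqref{squeeze}, this gives $\dd(m^*,m_{h^*})\le C\sqrt\eta$ for every $\eta$. So $m^*=m_{h^*}$ is a stationary solution, with policy $q_{h^*}$. The densities $m^{(n)}(t)$ are uniformly H\"older continuous by Proposition \ref{linear}(iii), so closeness in $L^1$ implies uniform closeness. Taking $\eta$ small proves \eqref{turnpike}.
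\end{proof}

\subsection{Potential games and global minimizers}
The next lemma and theorem hold in both settings and do not use $(A2)$. The lemma is a descent estimate in the spirit of \cite{ts}. What matters here is that its threshold does not depend on the horizon.

\begin{lemma}\label{descent}
Assume $(A1)$ and $(A3)$, and let $R\ge R_0(B_0)$. There are $\alpha_*,c>0$, depending on $R$ but not on $T$, such that if $\alpha_n\le\alpha_*$ for all $n$, then
\[
J(q_{n+1})\le J(q_n)-c\,\alpha_n\|\tilde q_n-q_n\|_{L^2(Q)}^2 .
\]
The sequence $(q_n)$ is precompact for uniform convergence. Every cluster point is the policy $\nabla u$ of a classical solution $(u,m)$ of \eqref{MFG}.
\end{lemma}

We call these solutions the \emph{learned equilibria}.

\begin{proof}
Put $\xi_n=\tilde q_n-q_n$ and $\delta m=m^{(n+1)}-m^{(n)}$. Test the equation for $\delta m$ with $u_n$, and use that $f$ and $g$ are Lipschitz. This gives
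\begin{align*}
J(q_{n+1})-J(q_n)\le{}&\int_Qm^{(n+1)}\Big(\tfrac12|q_{n+1}|^2-\tfrac12|q_n|^2-\alpha_n\xi_n\cdot\nabla u_n\Big)\\
&+C\int_0^T\|\delta m(t)\|_1^2\,dt+C\|\delta m(T)\|_1^2 .
\end{align*}
The projection satisfies $(\nabla u_n-\tilde q_n)\cdot\xi_n\ge0$, so the bracket is at most $-\frac12\alpha_n|\xi_n|^2$. By Proposition \ref{linear}(iii), $m^{(n+1)}\ge1/C$ and the second line is at most $C\alpha_n^2\|\xi_n\|_{L^2(Q)}^2$. This proves the inequality.

For fixed $T$, the $\tilde q_n$ are bounded in a H\"older space by $L^p$ parabolic regularity. So $(q_n)$ lies in the closed convex hull of a compact set, which is compact. The residual $\xi$ depends continuously on the policy, and $\sum\alpha_n\|\xi_n\|_2^2<\infty$.

Suppose that the residual does not vanish at a cluster point $q$. Then $\|\xi\|_2$ is bounded below on a ball around $q$, of radius $2\rho$ say. As $S_n\to\infty$, the sequence leaves this ball infinitely often. Each passage from the ball of radius $\rho$ to the outside uses learning rates of total at least $\rho/2R$. This contradicts the summability.

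At a cluster point, the value function therefore solves the Bellman equation with controls bounded by $R$. The solution of the unconstrained equation with the same costs solves it too, by Lemma \ref{local}(i). The two coincide by uniqueness. Schauder theory shows that the resulting solution of \eqref{MFG} is classical.
\end{proof}

\begin{theorem}\label{dich}
Under the assumptions of Lemma \ref{descent}, let $\alpha_n\le\alpha_*$, and let $\hat m$ be a stationary solution with policy $\hat q$.

(i) Suppose that $\E(\hat m)=\E_{\min}$. If $q_0=\hat q$ outside a time interval of length $\ell$, then for all $n$ and $T$,
\[
\int_0^T\big(\E(m^{(n)}(t))-\E_{\min}\big)\,dt\le C(1+\ell).
\]

(ii) Suppose that $\E(\hat m)>\E_{\min}$. There is $\ell$, independent of $T$, with the following property. Let $q_0$ equal the policy of a minimizer of $\E$ on some subinterval of $[0,T]$ of length $\ell$, and equal $\hat q$ at distance at least $1$ from it. Then every learned equilibrium satisfies
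\[
\big|\{t\in[0,T]:\ \E(m(t))<\E(\hat m)\}\big|>T/2 .
\]
\end{theorem}

If $\hat m$ in (ii) is a local minimizer of $\E$, the population thus spends more than half of the horizon outside a fixed neighbourhood of $\hat m$.

\begin{proof}
Suppose that $q_0=\hat q$ on $[a,b]$. By \eqref{Aflow}, $\|m^{(0)}(t)-\hat m\|_1\le Ce^{-\nu(t-a)}$ there. So this interval contributes $(b-a)\E(\hat m)+O(1)$ to $J(q_0)$. The same holds for every stationary solution.

In case (i) we get $J(q_n)\le J(q_0)\le T\E_{\min}+C(1+\ell)$, and Lemma \ref{action} concludes.

In case (ii) we get $J(q_0)\le T\E(\hat m)-\ell(\E(\hat m)-\E_{\min})+C$. For $\ell$ large, Lemmas \ref{descent} and \ref{action} show that a learned equilibrium satisfies
\[
\int_0^T\Big(\E(m)+\frac k2\Big)dt<T\E(\hat m).
\]
Let $e$ be the constant value of $\E(m)-k/2$. Then $\E(m(t))-e\ge0$, and the last inequality becomes
\[
2\int_0^T\big(\E(m(t))-e\big)\,dt<T\big(\E(\hat m)-e\big).
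\]
So $\E(\hat m)>e$, and Markov's inequality gives $|\{t:\E(m(t))\ge\E(\hat m)\}|<T/2$.
\end{proof}

Part (ii) does not say where the population goes, and we do not know the answer for general potentials. For submodular games the next theorem identifies the selected solution.

\begin{theorem}\label{global}
Assume $(A1)$, $(A2)$ and $(A3)$.

(i) A selected stationary solution is a global minimizer of $\E$.

(ii) If $\E$ has a unique minimizer, it is selected.

(iii) Assume also $(A4)$. For each $B$ there are $\ell,R_*,\alpha_*,C$, independent of $T$, such that under the two conditions of Definition \ref{selected} every learned equilibrium satisfies
\[
J(\nabla u)\le\inf J+C,\qquad\int_0^T\Big(\|m(t)-m^*\|_1^2+\|\nabla u(t)-q^*\|_2^2\Big)dt\le C .
\]
\end{theorem}
\begin{proof}
(i) Let $m^*$ be selected and let $\hat m$ be a minimizer. By Remark \ref{guess} there are guesses that are optimistic on $[0,\ell]$, pessimistic on $[\ell+1,2\ell+1]$ and equal to $\hat q$ after $2\ell+2$. They are $B$-regular with $B$ independent of $\ell$ and $T$. Given $\varepsilon$, choose the parameters so that both \eqref{turnpike} and Theorem \ref{dich}(i) apply. For $T$ and then $n$ large, there is a date $t\in[\ell,T-\ell]$ with
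\[
\E(m^{(n)}(t))\le\E_{\min}+\varepsilon,\qquad\|m^{(n)}(t)-m^*\|_\infty\le\varepsilon .
\]
Lower semicontinuity gives $\E(m^*)=\E_{\min}$.

(ii) Let $\theta$ be a continuity value. By Theorem \ref{main} and (i), $m_\theta^\pm$ minimizes $\E(m)+\theta\int\psi\,dm$. As $\theta\uparrow0$ or $\theta\downarrow0$ through continuity values, these measures converge to $m_0^-$ or $m_0^+$ respectively. Both limits therefore minimize $\E$, so they coincide. Thus $0$ is a continuity value and Theorem \ref{main} applies.

(iii) Apply (ii) with a small $\varepsilon$, fixed below. By Lemma \ref{newton} the iterates do not depend on $R\ge R_*$. So we may decrease $\alpha_*$ until Lemma \ref{descent} applies with $R=R_*$. We may also assume $T>2\ell$. A learned equilibrium then satisfies $\|m(t)-m^*\|_\infty\le\varepsilon$ on $I=[\ell,T-\ell]$. Put $u^*=u_{f[m^*]}$ and
\begin{gather*}
D_F(m)=F[m]-F[m^*]-\int f[m^*](m-m^*),\\
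X=\int_I\!\int m|\nabla u-q^*|^2,\qquad Y=\int_I\|m-m^*\|_1^2,\qquad Z=\frac X2+\int_ID_F(m).
\end{gather*}
The equations for $u^*$ and $m$ give
\begin{equation}\label{Zid}
Z=\int_I\Big(\frac12\int m|\nabla u|^2+F[m]-\E_{\min}\Big)dt+\Big[\int u^*m\Big]_\ell^{T-\ell}.
\end{equation}
By \eqref{act} and $(A4)$, $c_0Y\le Z+C$. Since $|D_F(m)|\le C\|m-m^*\|_1^2$, also $X\le2Z+CY$. Hence
\begin{equation}\label{XY}
X+Y\le C_1Z+C,
\end{equation}
with $C_1$ independent of $\varepsilon$. On the other hand, the Lasry--Lions duality identity reads
\[
\int_I\!\int\Big(\frac{m+m^*}2|\nabla u-q^*|^2+(f[m]-f[m^*])(m-m^*)\Big)
=-\Big[\int(u-u^*)(m-m^*)\Big]_\ell^{T-\ell}\le C .
\]
Differentiability of $f$ gives $\int(f[m]-f[m^*])(m-m^*)=2D_F(m)+o(\|m-m^*\|_1^2)$. Also $m^*/m=1+O(\varepsilon)$ on $I$. So $2Z\le C+\omega(\varepsilon)(X+Y)$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Fix $\varepsilon$ with $C_1\omega(\varepsilon)\le1$. By \eqref{XY}, the quantities $X$, $Y$ and $Z$ are bounded above independently of $T$. The dates outside $I$ contribute $O(\ell)$ to both assertions. So \eqref{Zid} gives $J(\nabla u)\le T\E_{\min}+C$, while $\inf J\ge T\E_{\min}-C$ by Lemma \ref{action}.
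\end{proof}

\subsection{The number of iterations}
Information travels through calendar time at a bounded speed.

\begin{proposition}\label{speed}
Assume $(A1)$ and let $R\ge R_0(B_0)$. Let $\hat m$ be a stationary solution with policy $\hat q$, and suppose that $q_0=\hat q$ on $[t_0-s,t_0+s]\subset[0,T]$. Then, for any learning rates,
\[
\|q_n(t_0)-\hat q\|_\infty\le Ce^{CS_n-\nu s/2},
\]
where $C$ and $\nu$ depend only on $R$ and the data.
\end{proposition}
\begin{proof}
Let $\omega(t)=e^{-\nu|t-t_0|/2}$, with $\nu$ from Proposition \ref{linear}, and put
\[
D_n=e^{-\nu s/2}+\sup_t\omega(t)\|q_n(t)-\hat q\|_\infty .
\]
We have $\omega(t)\le e^{\nu|t-t'|/2}\omega(t')$, and $\omega(0),\omega(T)\le e^{-\nu s/2}$. So \eqref{Aflow} gives $\omega(t)\|m^{(n)}(t)-\hat m\|_1\le CD_n$. With $h=f[\hat m]$, the function $z=u_n-u_h+\lambda_ht$ solves
\[
-\partial_tz-\sigma\Delta z+q_n\cdot\nabla z=\tfrac12|q_n-\hat q|^2+f[m^{(n)}]-f[\hat m].
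\]
By \eqref{Agrad}, $\omega(t)\|\nabla u_n(t)-\hat q\|_\infty\le CD_n$. The projection is $1$-Lipschitz and fixes $\hat q$. Hence $D_{n+1}\le(1+C\alpha_n)D_n$, and $D_0\le Ce^{-\nu s/2}$.
\end{proof}

Suppose that some stationary solution $\hat m$ differs from the selected one. Take a guess that begins with the two stretches and then equals $\hat q$. By Proposition \ref{speed}, for small $\varepsilon$ and large $T$ the bound in \eqref{turnpike} fails at $t=T/2$ as long as $S_n\le cT$. So the order $T$ in Theorem \ref{main} is sharp. For this guess, selection takes a number of iterations linear in $T$ with a constant learning rate, and exponential in $T$ with the rate $2/(n+n_0)$.

\section{Examples}\label{examples}

\noindent\textbf{Submodular couplings.} Let $V$ be smooth, even and submodular. Let $\zeta_1,\dots,\zeta_N$ be smooth increasing functions, each depending on one coordinate. If each $\Phi_k$ is Lipschitz and nondecreasing in every argument, then
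\[
f[m](x)=V(x)-\sum_{k=1}^N\Phi_k\Big(\int\zeta_1\,dm,\dots,\int\zeta_N\,dm\Big)\zeta_k(x)
\]
satisfies $(A1)$ and $(A2)$. It has a potential if $\Phi$ is a gradient, but Theorem \ref{main} does not need this.

\medskip\noindent\textbf{Many wells.} Let $F[m]=\Psi(\int\psi\,dm)$ with $\Psi$ smooth and concave, so that $(A2)$ holds. The eigenvalue $\lambda_{z\psi}$ is smooth in $z$ with negative second derivative. Its conjugate $\mathcal I(y)=\sup_z(\lambda_{z\psi}-zy)$ is smooth on $(-d,d)$, with $\mathcal I''>0$. Through $y=\int\psi\,dm$, stationary solutions correspond to critical points of $\mathcal I+\Psi$, and $\E=\mathcal I+\Psi$ at these points.

Take $\Psi''=-\chi\mathcal I''$ with $\chi\ge0$ smooth and compactly supported in $(-d,d)$. Then $(\mathcal I+\Psi)''=(1-\chi)\mathcal I''$. In this way one can produce any number of wells and make any one of them the deepest. By Theorem \ref{global} the deepest well is selected, although the guess of Remark \ref{guess} contains no information about it.

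\medskip\noindent\textbf{Ties.} Let $\Psi(y)=-Ky^2/2$ with $K>\mathcal I''(0)$. The game is invariant under $x\mapsto\top-x$, which exchanges optimistic and pessimistic guesses. A selected solution would be invariant too, so it would have $y=0$. This point is not a minimizer, so by Theorem \ref{global}(i) no solution is selected. The exceptional values in Theorem \ref{main} therefore cannot be removed.

\medskip\noindent\textbf{Random guesses.} In Remark \ref{guess}, let $a(0),a(1),\dots$ be independent fair coins with values in $\{0,1\}$, joined by a fixed monotone $\C^1$ step. Take $\ell$ to be an integer. A run of $\ell+1$ equal coins gives a stretch of length $\ell$. So both stretches are present with probability at least
\[
1-2\big(1-2^{-\ell-1}\big)^{\lfloor T/(\ell+1)\rfloor}.
\]
Whenever a selected solution exists, \eqref{turnpike} holds with at least this probability, for $R$ and $\alpha_n$ as in Definition \ref{selected}.

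\appendix
\section{Parabolic estimates independent of the horizon}

\begin{proposition}\label{linear}
For each $R$ there are $C,\nu>0$ such that the following holds on every interval $[a,b]$, for all policies $q,q'$ bounded by $R$. Write $K(s)=s^{-1/2}e^{-\nu s}$.

(i) If $-\partial_tz-\sigma\Delta z+q\cdot\nabla z=r$, then
\begin{equation}\label{Agrad}
\|\nabla z(t)\|_\infty\le Ce^{-\nu(b-t)}\|\nabla z(b)\|_\infty+C\int_t^bK(s-t)\|r(s)\|_\infty\,ds .
\end{equation}

(ii) If $m,m'$ are flows of $q,q'$, then
\begin{equation}\label{Aflow}
\|m(t)-m'(t)\|_1\le Ce^{-\nu(t-a)}+C\int_a^tK(t-s)\|q(s)-q'(s)\|_\infty\,ds .
\end{equation}

(iii) Suppose in addition that $m(a)=m'(a)=m_0$, and let $C$ depend also on $m_0$. Then $1/C\le m\le C$, the functions $m(t)$ are bounded by $C$ in a fixed H\"older space, and
\[
\|m(t)-m'(t)\|_1^2\le C\int_a^te^{-\nu(t-s)}\|q(s)-q'(s)\|_2^2\,ds .
\]
\end{proposition}
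\begin{proof}
For bounded drifts, the fundamental solution satisfies two-sided Gaussian bounds on time intervals of length at most $1$ \cite{ar}. Bounded solutions of the forward equation satisfy the De Giorgi--Nash H\"older estimate \cite[Chapter III]{lsu}. These two facts give the first two assertions of (iii).

Let $z$ solve the backward equation with $r=0$ and $z(t)=\zeta$. The lower Gaussian bound shows that the oscillation of $z$ contracts by a fixed factor in each unit of time. For $t-s\le1$, Duhamel's formula and the singular Gronwall inequality bound $\|\nabla z(s)\|_\infty$ by $C(t-s)^{-1/2}\operatorname{osc}\zeta$, and also by $C\|\nabla\zeta\|_\infty$. The energy inequality bounds the integral of $\|\nabla z\|_2^2$ over this last unit of time by $C(\operatorname{osc}\zeta)^2$. Combining these facts, for some $\nu>0$ and all $s<t$,
\begin{gather*}
\operatorname{osc}z(s)\le Ce^{-\nu(t-s)}\|\zeta\|_\infty,\qquad
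\int_a^te^{\nu(t-s)}\|\nabla z(s)\|_2^2\,ds\le C\|\zeta\|_\infty^2,\\
\|\nabla z(s)\|_\infty\le C\min\big\{K(t-s)\|\zeta\|_\infty,\ e^{-\nu(t-s)}\|\nabla\zeta\|_\infty\big\}.
\end{gather*}
Duhamel's formula now gives (i). Testing the equations for $m$ and $m'$ with $z$ gives
\begin{equation}\label{Adual}
\int\zeta\,(m'-m)(t)=\int z(a)(m'-m)(a)+\int_a^t\!\int m'\,(q-q')\cdot\nabla z .
\end{equation}
Taking the supremum over $\|\zeta\|_\infty\le1$ proves (ii). The Cauchy--Schwarz inequality gives the last assertion of (iii).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ar} D. G. Aronson, Non-negative solutions of linear parabolic equations, \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968).
\bibitem{aw} D. G. Aronson, H. F. Weinberger, Multidimensional nonlinear diffusion arising in population genetics, \emph{Adv. Math.} 30 (1978).
\bibitem{bc} A. Briani, P. Cardaliaguet, Stable solutions in potential mean field game systems, \emph{NoDEA} 25 (2018).
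\bibitem{ccg} S. Cacace, F. Camilli, A. Goffi, A policy iteration method for mean field games, \emph{ESAIM COCV} 27 (2021).
\bibitem{ch} P. Cardaliaguet, S. Hadikhanloo, Learning in mean field games: the fictitious play, \emph{ESAIM COCV} 23 (2017).
\bibitem{cllp} P. Cardali<span>aguet</span>, J.-M. Lasry, P.-L. Lions, A. Porretta, Long time average of mean field games with a nonlocal coupling, \emph{SIAM J. Control Optim.} 51 (2013).
\bibitem{cd} A. Cecchin, F. Delarue, Selection by vanishing common noise for potential finite state mean field games, \emph{Comm. Partial Differential Equations} 47 (2022).
\bibitem{cdi} A. Cecchin, J. Dianetti, Convergence for linear quadratic potential mean field games, arXiv:2602.14842.
\bibitem{cgp} Y. Chen, T. Georgiou, M. Pavon, On the relation between optimal transport and Schr\"odinger bridges: a stochastic control viewpoint, \emph{J. Optim. Theory Appl.} 169 (2016).
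\bibitem{cp} M. Cirant, A. Porretta, Long time behavior and turnpike solutions in mildly non-monotone mean field games, \emph{ESAIM COCV} 27 (2021).
\bibitem{dv} F. Delarue, A. Vasileiadis, Exploration noise for learning linear-quadratic mean field games, arXiv:2107.00839.
\bibitem{dffn} J. Dianetti, G. Ferrari, M. Fischer, M. Nendel, Submodular mean field games: existence and approximation of solutions, \emph{Ann. Appl. Probab.} 31 (2021).
\bibitem{fm} P. C. Fife, J. B. McLeod, The approach of solutions of nonlinear diffusion equations to travelling front solutions, \emph{Arch. Rational Mech. Anal.} 65 (1977).
\bibitem{fmp} D. Frankel, S. Morris, A. Pauzner, Equilibrium selection in global games with strategic complementarities, \emph{J. Econom. Theory} 108 (2003).
\bibitem{gkm} M. Ghattassi, F. Kong, N. Masmoudi, Local turnpike stability for two-population second-order mean-field game systems, arXiv:2610.17103.
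\bibitem{hof} J. Hofbauer, The spatially dominant equilibrium of a game, \emph{Ann. Oper. Res.} 89 (1999).
\bibitem{hs} J. Hofbauer, G. Sorger, Perfect foresight and equilibrium selection in symmetric potential games, \emph{J. Econom. Theory} 85 (1999).
\bibitem{hcm} M. Huang, R. Malham\'e, P. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).
\bibitem{km} S. Karlin, J. McGregor, Coincidence probabilities, \emph{Pacific J. Math.} 9 (1959).
\bibitem{kr} S. Karlin, Y. Rinott, Classes of orderings of measures and related correlation inequalities I, \emph{J. Multivariate Anal.} 10 (1980).
\bibitem{kru} S. Kudekar, T. Richardson, R. Urbanke, Threshold saturation via spatial coupling, \emph{IEEE Trans. Inform. Theory} 57 (2011).
\bibitem{lsu} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, AMS, 1968.
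\bibitem{ll} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).
\bibitem{lp} P. Lavigne, L. Pfeiffer, Generalized conditional gradient and learning in potential mean field games, \emph{Appl. Math. Optim.} 88 (2023).
\bibitem{mey} C. Meynard, Learning controls in mean field games: the fictitious play and related gradient descent, arXiv:2610.06292.
\bibitem{pb} M. L. Puterman, S. L. Brumelle, On the convergence of policy iteration in stationary dynamic programming, \emph{Math. Oper. Res.} 4 (1979).
\bibitem{ts} Q. Tang, J. Song, Learning optimal policies in potential Mean Field Games: Smoothed Policy Iteration algorithms, arXiv:2212.04791.
\bibitem{sel} A selection principle for submodular potential mean field games, arXiv:2612.15559.
\end{thebibliography}

\end{document}
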